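# De-averaged Halpern Sequences for Fixed Point and Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Liang proved that an anchored forward–backward sequence $\{x_n\}$ converges strongly to the projection $q$ of the anchor onto the common solution set of a fixed point problem and two monotone inclusions. If $\alpha_n>0$ are the anchor weights, the iterates are weighted means of $x_1$ and the points $\xi_n=x_n+(x_{n+1}-x_n)/\alpha_n$. We prove that $\xi_n$ itself converges strongly to $q$ in every real Hilbert space, provided that the weights are regular and not too small and the other parameters vary slowly enough. If the other parameters are stationary and $k_n=1/\alpha_{n+1}-1/\alpha_n$ is eventually monotone, this holds for all data exactly when $k_n\le 1+O(1/\log n)$. For polyhedral data in $\mathbb R^d$ we obtain necessary and sufficient conditions within the parameter ranges of Yu and Liang. For such data, stationary parameters and $\alpha_n=1/(n+1)$, the sequence $\xi_n$ eventually converges linearly, whereas the error of $x_n$ has exact order $1/n$ if the anchor is not a solution.

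## 1. Introduction and Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection and $F(S)$ for the set of fixed points of a mapping $S$. A mapping $S:C\to C$ is a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2,\qquad x,y\in C.$$

The case $\kappa=0$ gives the nonexpansive mappings. A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$

By Minty's theorem, a monotone operator $M$ is maximal exactly when $I+M$ is onto. Its resolvents $J_r^M=(I+rM)^{-1}$, $r>0$, are then firmly nonexpansive [5].

By *data* we mean $H$ and $C$ together with:

- a $\kappa$-strict pseudocontraction $S:C\to C$;
- mappings $A,B:C\to H$ that are $\alpha$- and $\beta$-inverse strongly monotone, respectively;
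- maximal monotone operators $M,W$ with domains in $C$;
- points $u,x_1\in C$.

We always require
$$\mathcal F:=F(S)\cap(A+M)^{-1}(0)\cap(B+W)^{-1}(0)\ne\emptyset$$
and put $q=P_{\mathcal F}u$. Define

$$Y_n=J^W_{s_n}(I-s_nB),\qquad X_n=J^M_{r_n}(I-r_nA),\qquad G_n=\big(\delta_nI+(1-\delta_n)S\big)X_nY_n.$$

We study the scheme

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nG_nx_n,\qquad n\ge1,\tag{1.1}$$

where $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$ and

- (a) $0<\inf r_n\le\sup r_n<2\alpha$;
- (b) $0<\inf s_n\le\sup s_n<2\beta$;
- (c) $\kappa\le\inf\delta_n\le\sup\delta_n<1$;
- (d) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (e) $0<\liminf\beta_n\le\limsup\beta_n<1$.

Put $\Delta_n=|r_{n+1}-r_n|+|s_{n+1}-s_n|+|\delta_{n+1}-\delta_n|$. The scheme descends from the iteration of Halpern [13] and Wittmann [24]. In 2011, Yu and Liang obtained the following result, which we state with evident misprints corrected.

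**Theorem YL** ([26, Theorem 2.1]). *If (a)–(e) hold and $\Delta_n\to0$, then $x_n\to q$ strongly.*

The hypothesis $\Delta_n\to0$ can be removed by the theory of strongly nonexpansive sequences [1]; see [23] for a single averaged mapping. Later work is largely quantitative. In 2021, Lieder published the optimal worst-case residual bound for Halpern's iteration.

**Theorem L** ([17]). *Let $T:H\to H$ be nonexpansive with a fixed point, let $x_1=u$, and let $x_{n+1}=(u+nTx_n)/(n+1)$. Then $n\|x_n-Tx_n\|\le2\|u-P_{F(T)}u\|$.*

Related $O(1/n)$ residual bounds appear in [14, 21], and rates of metastability in [11]. Under Hölder error bounds, the distance from a Halpern-type iterate to its limit is bounded by a power of $\alpha_n$ [4]. Restarting gives linear convergence for linear programs [19], but it changes the anchor, so the limit need not be $P_{\mathcal F}u$. Dykstra's algorithm [6] does find the projection, and it converges linearly for half-spaces [10], but it needs the projections onto the individual sets.

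No parameters satisfying (a)–(e) make $\{x_n\}$ converge linearly when $u\notin\mathcal F$. Indeed,

$$x_{N+1}-x_1=\sum_{n\le N}\alpha_n(u-q)-\sum_{n\le N}\big[\alpha_n(x_n-q)+\gamma_n(x_n-G_nx_n)\big].$$

The bracket has norm at most $2\|x_n-q\|$, so $\sum\|x_n-q\|=\infty$.

In this paper we undo the averaging that causes this slowness. Assuming $\alpha_n,\gamma_n>0$, set

$$\xi_n=x_n+\frac{x_{n+1}-x_n}{\alpha_n}.\tag{1.2}$$

Computing $\xi_n$ requires no further operator evaluations. Since $x_{n+1}=(1-\alpha_n)x_n+\alpha_n\xi_n$, the statement $\xi_n\to q$ implies $x_n\to q$. It also identifies the asymptotic size and direction of the residual. Our results are as follows.

- Theorem 2.1 proves $\xi_n\to q$ for all data under regularity conditions on the parameters.
- Theorem 2.2 and Example 2.3 show that the thresholds in these conditions cannot be improved. In particular, the hypotheses of Theorem YL alone do not suffice for this stronger conclusion.
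- Theorem 2.4 treats polyhedral data in $\mathbb R^d$. There $\xi_n\to q$ for all data if and only if $\Delta_n\to0$ and consecutive values of $\gamma_n/\alpha_n$ have ratio tending to $1$. For an explicit choice of parameters, the convergence is eventually linear.

For a fixed mapping and weights satisfying Lions' condition $1/\alpha_{n+1}-1/\alpha_n\to0$ [18], the estimate $\|x_{n+1}-x_n\|=o(\alpha_n)$ is standard. For the weights of order $1/n$ used in [17, 21], those papers give $O(\alpha_n)$, which shows only that $\xi_n$ is bounded. To our knowledge, its convergence for nonlinear mappings in this range, the logarithmic threshold, and the linear rate are new.

Several ingredients are borrowed. Formula (1.2) is a form of Richardson extrapolation, whose use in optimization is discussed in [2]. The implicit comparison points come from Browder [8]. Our energy inequality is related to the Lyapunov estimates for anchored methods in [7, 22]. For positively homogeneous mappings, a familiar rescaling turns the iteration of Theorem L into the Picard iteration of $T+u$, whose behavior is studied in [3, 16]. This rescaling motivates the proof of Theorem 2.4.

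The proofs use three lemmas.

**Lemma 1.1** (see [5, 9]).

1. *For $\kappa\le\delta<1$, the mapping $\delta I+(1-\delta)S$ is nonexpansive and has the same fixed points as $S$. In particular, $S$ is Lipschitz.*
2. *If $G:C\to C$ is nonexpansive and $D=I-G$, then $\|Dx-Dy\|^2\le2\langle x-y,Dx-Dy\rangle$. Moreover, $w_j\rightharpoonup w$ and $Dw_j\to0$ imply $w\in F(G)$.*

**Lemma 1.2** (see [25]). *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n+\varepsilon_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $a_n\to0$.*

**Lemma 1.3.** *Assume (a)–(c). For $x\in C$ put $y=Y_nx$, $z=X_ny$ and*
$$R_n(x)=\|x-y\|+\|y-z\|+\|z-Sz\|.$$
*Each $G_n$ is nonexpansive and $F(G_n)=\mathcal F$. There is a constant $K$, depending only on the bounds in (a)–(c), such that for all $p\in\mathcal F$ and all $m,n$,*

$$\|x-G_nx\|\le R_n(x),\qquad R_n(x)^2\le K\langle x-p,x-G_nx\rangle,\tag{1.3}$$

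$$\|G_mx-G_nx\|\le K\big(|r_m-r_n|+|s_m-s_n|+|\delta_m-\delta_n|\big)R_n(x).\tag{1.4}$$

*Proof.* The mappings $I-r_nA$ and $I-s_nB$ are nonexpansive. Hence so are $X_n,Y_n,G_n$. Also $F(X_n)=(A+M)^{-1}(0)$ and $F(Y_n)=(B+W)^{-1}(0)$. The first inequality in (1.3) is the triangle inequality.

Firm nonexpansiveness and the Cauchy–Schwarz inequality give

$$\begin{aligned}\|y-p\|^2-\|z-p\|^2&\ge r_n(2\alpha-r_n)\|Ay-Ap\|^2+\|y-z-r_n(Ay-Ap)\|^2\\&\ge\Big(1-\frac{r_n}{2\alpha}\Big)\|y-z\|^2.\end{aligned}$$

The same argument applies to $Y_n$. Thus $\|x-y\|^2+\|y-z\|^2$ is at most a constant times $\|x-p\|^2-\|G_nx-p\|^2$. Furthermore,
$$(1-\delta_n)\|z-Sz\|=\|z-G_nx\|\le\|x-y\|+\|y-z\|+\|x-G_nx\|.$$
Since
$$\|x-p\|^2-\|G_nx-p\|^2+\|x-G_nx\|^2=2\langle x-p,x-G_nx\rangle,$$
we obtain (1.3). It implies $F(G_n)=\mathcal F$.

Let $z'=X_my$. Monotonicity of $M$ gives $\langle (y-z)/r_n-(y-z')/r_m,\,z-z'\rangle\ge0$, and therefore
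$$\|z-z'\|\le|r_m/r_n-1|\,\|y-z\|.$$
The analogous bound holds for $Y_mx-Y_nx$. Changing the three factors of $G_n$ one at a time proves (1.4). ∎

## 2. Main Results

Put

$$\theta_n=\frac{\gamma_n}{1-\alpha_n},\qquad D_n=I-G_n,\qquad T_n=I-\theta_nD_n.$$

Then (1.1) reads $x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n$. By (d) and (e), there is $\nu>0$ such that $\theta_n(1-\theta_n)\ge\nu$ for all large $n$. For these $n$, Lemma 1.1 gives

$$\|T_nx-T_ny\|^2\le\|x-y\|^2-2\nu\langle x-y,D_nx-D_ny\rangle\le\|x-y\|^2-\nu\|D_nx-D_ny\|^2.\tag{2.1}$$

Whenever $\xi_n$ is mentioned, we assume $\alpha_n,\gamma_n>0$ and write

$$\lambda_n=\frac{\alpha_n}{1-\alpha_n},\qquad \ell_n=\frac{\gamma_n}{\alpha_n}=\frac{\theta_n}{\lambda_n},\qquad k_n=\frac{\ell_{n+1}-\ell_n}{\theta_n},\qquad \mu_n=\frac{\Delta_n}{\sqrt{\alpha_n}}.$$

Direct calculation shows that

$$\xi_n=u-\ell_nD_nx_n,\qquad \frac{\ell_{n+1}}{\ell_n}=1+k_n\lambda_n,\qquad c_n:=(1-\alpha_n)\frac{\ell_{n+1}}{\ell_n}=1+\alpha_n(k_n-1).\tag{2.2}$$

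We call the parameters *stationary* if $r_n,s_n,\delta_n,\theta_n$ do not depend on $n$. In that case $\mu_n=0$ and $k_n=1/\alpha_{n+1}-1/\alpha_n$. The letter $K$ denotes positive constants that are independent of the iteration indices and may change between occurrences.

**Theorem 2.1.** *Let $\{x_n\}$ be generated by (1.1) under (a)–(e). Then $x_n\to q$. Suppose, in addition, that one of the following holds:*

- *(A) $k_n\to\rho<1$, and either $\sum\mu_n<\infty$ or $\mu_n=o(\alpha_n)$;*
- *(B) $k_n\to1$, $\sum|k_{n+1}-k_n|<\infty$, $\limsup\,(k_n-1)\log n<\infty$, and $\sum\mu_n<\infty$.*

*Then $\xi_n\to q$ strongly. Equivalently,*

$$\frac{\gamma_n}{\alpha_n}(x_n-G_nx_n)\longrightarrow u-P_{\mathcal F}u.$$

*Proof.* We argue in five steps. The first gives the known assertion $x_n\to q$. The bounded closed convex set
$$\Omega=\big\{x\in C:\|x-q\|\le\max(\|u-q\|,\|x_1-q\|)\big\}$$
is invariant under every step of (1.1). All estimates below are for large $n$.

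**Step 1.** *The sequence $x_n$ converges to $q$.*

For each $\varepsilon>0$ there is $K_\varepsilon$ such that

$$\langle u-q,x-q\rangle\le\varepsilon+K_\varepsilon R_n(x),\qquad x\in\Omega,\ n\ge1.\tag{2.3}$$

To see this, note that $\|x-G_1x\|\le KR_n(x)$ by Lemma 1.3. If (2.3) failed, there would be $w_j\in\Omega$ with $w_j-G_1w_j\to0$ and $\langle u-q,w_j-q\rangle>\varepsilon$. A weak cluster point would lie in $\mathcal F$ by Lemma 1.1, contrary to $q=P_{\mathcal F}u$.

Write $R_n=R_n(x_n)$. We have $\|x_{n+1}-x_n\|\le R_n+K\alpha_n$. By (1.3), (2.1) and (2.3),

$$\begin{aligned}\|x_{n+1}-q\|^2&\le(1-\alpha_n)\|T_nx_n-q\|^2+2\alpha_n\langle u-q,x_{n+1}-q\rangle\\&\le(1-\alpha_n)\|x_n-q\|^2-R_n^2/K+2\varepsilon\alpha_n+K'_\varepsilon\alpha_n(R_n+\alpha_n)\\&\le(1-\alpha_n)\|x_n-q\|^2+2\varepsilon\alpha_n+K''_\varepsilon\alpha_n^2.\end{aligned}$$

Apply Lemma 1.2 to $(\|x_n-q\|^2-2\varepsilon)^+$ and let $\varepsilon\downarrow0$.

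**Step 2.** *An energy inequality.*

From now on assume (A) or (B), and translate the space so that $u=0$. Both $\{k_n\}$ and $\{\mu_n\}$ are bounded; in (A), $\rho\ge0$ because $\ell_n\to\infty$. Put
$$f_n=\xi_n-x_n=\frac{x_{n+1}-x_n}{\alpha_n},\qquad Q_n=\|x_n\|^2-\|q\|^2.$$
It remains to prove $f_n\to0$. We first show that

$$\|f_{n+1}\|^2\le c_n^2\|f_n\|^2+k_n(Q_{n+1}-Q_n)+\varepsilon_n(1+\|f_n\|^2),\qquad \varepsilon_n=K(\alpha_n^2+\mu_n).\tag{2.4}$$

The argument applies, with the same constants, to any sequence in $\Omega$ that obeys (1.1) from some index on.

Let $e_n=\xi_n-x_{n+1}=(1-\alpha_n)f_n$ and $b_n=\ell_n(D_nx_{n+1}-D_nx_n)$. Since $x_{n+1}-x_n=\lambda_ne_n$, Lemma 1.1 gives $\|b_n\|^2\le2\theta_n\langle b_n,e_n\rangle$. Hence

$$\|e_n-b_n\|^2\le\|e_n\|^2-\nu\|b_n\|^2.\tag{2.5}$$

We also have $-\ell_nD_nx_{n+1}=x_{n+1}+e_n-b_n$. With $\omega_n=\ell_{n+1}(G_{n+1}x_{n+1}-G_nx_{n+1})$, formula (2.2) therefore yields

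$$f_{n+1}=(1+k_n\lambda_n)(e_n-b_n)+k_n\lambda_nx_{n+1}+\omega_n.\tag{2.6}$$

Since $\|D_nx_{n+1}\|\le K\alpha_n(1+\|f_n\|)$ and $\ell_{n+1}\le K/\alpha_n$, Lemma 1.3 gives
$$\|\omega_n\|\le K\ell_{n+1}\Delta_n\|D_nx_{n+1}\|^{1/2}\le K\mu_n(1+\|f_n\|).$$

Now take the squared norm in (2.6). By (2.5), the first term contributes at most $c_n^2\|f_n\|^2-\frac\nu2\|b_n\|^2$. Since $\lambda_n=\alpha_n+O(\alpha_n^2)$ and $x_{n+1}=x_n+\alpha_nf_n$, twice the inner product of the first two terms is at most
$$2k_n\alpha_n\langle f_n,x_n\rangle+K\alpha_n\|b_n\|+K\alpha_n^2(1+\|f_n\|^2).$$
The remaining terms are at most $K(\alpha_n^2+\mu_n)(1+\|f_n\|^2)$. Finally,
$$K\alpha_n\|b_n\|-\tfrac\nu2\|b_n\|^2\le K'\alpha_n^2,\qquad 2\alpha_n\langle f_n,x_n\rangle=Q_{n+1}-Q_n-\alpha_n^2\|f_n\|^2.$$
This proves (2.4).

**Step 3.** *Under (A), $f_n\to0$.*

We have $c_n^2=1-(2(1-\rho)+o(1))\alpha_n$ and $|Q_{n+1}-Q_n|\le K\alpha_n(1+\|f_n\|^2)$. Moreover, $\varepsilon_n=o(\alpha_n)+\varepsilon_n'$ with $\varepsilon'_n\ge0$ summable.

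Put $a_n=\|f_n\|^2-\rho Q_n$. By Step 1, $\|f_n\|^2=a_n+o(1)$. Thus (2.4) implies
$$a_{n+1}^+\le\big(1-(1-\rho)\alpha_n\big)(1+2\varepsilon_n')\,a_n^++o(\alpha_n)+2\varepsilon_n'.$$
Divide by the bounded products $\prod_{j\le n}(1+2\varepsilon_j')$ and apply Lemma 1.2. We get $a_n^+\to0$, so $f_n\to0$.

**Step 4.** *Under (B), smallness of $f_m$ persists up to time $m^4$.*

Since $\ell_{n+1}-\ell_n=k_n\theta_n$, both $\ell_n$ and $1/\alpha_n$ are comparable to $n$. Consequently $\sum\varepsilon_n<\infty$ and $c_n^2\le1+K/(n\log n)$. The numbers $\eta_n=K/(n\log n)+\varepsilon_n$ satisfy
$$\sup_{m\ge2}\sum_{n=m}^{m^4}\eta_n<\infty.$$
For $a_n=\|f_n\|^2-k_nQ_n$, inequality (2.4) gives
$$a_{n+1}\le(1+\eta_n)a_n+\eta_n|k_nQ_n|+|k_{n+1}-k_n|\,|Q_{n+1}|+\varepsilon_n.$$
Iterating, we obtain, for large $m$ and $m\le n\le m^4$,

$$\|f_n\|^2\le K\Big(\|f_m\|^2+\sup_{j\ge m}|Q_j|+\sum_{j\ge m}\varepsilon_j\Big).\tag{2.7}$$

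This holds for every sequence in $\Omega$ that obeys (1.1) from time $m$ on.

**Step 5.** *Under (B), $f_n\to0$.*

Let $z_m\in\Omega$ be the fixed point of the contraction $(1-\alpha_m)T_m$. Then $\ell_mD_mz_m=-z_m$. By (1.3), $R_m(z_m)\to0$ and $\langle z_m,z_m-q\rangle\le0$. Hence $\|z_m-q\|^2\le\langle-q,z_m-q\rangle$, and (2.3) shows that $z_m\to q$.

Fix a large $n$ and put $m=\lfloor n^{1/3}\rfloor$, so that $n\le m^4$. Let $\{x_j'\}_{j\ge m}$ obey (1.1) with $x_m'=z_m$, and mark its associated quantities by primes. Then $f_m'=0$. For $d_j=x_j-x_j'$, (2.1) and (2.2) give

$$\|d_{j+1}\|^2\le(1-\alpha_j)^2\Big(\|d_j\|^2-\nu\ell_j^{-2}\|\xi_j-\xi_j'\|^2\Big).\tag{2.8}$$

In particular, $\sup_{j\ge m}\|d_j\|\le\|x_m-z_m\|\to0$ as $n\to\infty$. It follows that $\sup_{j\ge m}|Q_j'|\to0$. By (2.7),

$$\max_{m\le j\le n}\|f_j'\|\longrightarrow0.\tag{2.9}$$

Let $h=\lceil n/2\rceil$. By (2.8) and the bound on $c_j$ in Step 4,
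$$\|d_h\|\le K\prod_{j=m}^{h-1}(1-\alpha_j)=K\frac{\ell_m}{\ell_h}\prod_{j=m}^{h-1}c_j\le K\frac mn.$$
Summing (2.8) from $h$ to $n$ now gives
$$\sum_{j=h}^n\|\xi_j-\xi_j'\|^2\le Kn^2\|d_h\|^2\le Kn^{2/3}.$$
So some $j=j(n)\in[h,n]$ satisfies $\|\xi_j-\xi_j'\|^2\le Kn^{-1/3}$. For this index, (2.9) yields
$$\|f_j\|\le\|f_j'\|+\|\xi_j-\xi_j'\|+\|d_j\|\longrightarrow0.$$
Apply (2.7) to the original sequence between the times $j$ and $n$. We obtain $f_n\to0$, which finishes the proof. ∎

The logarithm in (B) marks the true boundary.

**Theorem 2.2.** *Let the parameters be stationary and satisfy (a)–(e). Suppose that $k_n=1/\alpha_{n+1}-1/\alpha_n$ is eventually monotone. Then $\xi_n\to q$ for all data if and only if*

$$\limsup_{n\to\infty}\,(k_n-1)\log n<\infty.\tag{2.10}$$

*If (2.10) fails, then $\{\xi_n\}$ is unbounded for some data with linear operators.*

*Proof.* Suppose (2.10) holds. Since $1/\alpha_n\to\infty$, the eventually monotone sequence $k_n$ converges to a point of $[0,1]$. Thus (A) or (B) applies.

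For the converse we may assume that $k_n>1$ for all large $n$, since otherwise (2.10) is immediate. Let $C=H=\ell^2(\mathbb Z;\mathbb C)$, regarded as a real space. Let $S$ be the bilateral shift, let $A,B,M,W$ be zero, and let $x_1=0$. Then $T_n=T=(1-\tau)I+\tau S$ with $\tau=\theta_1(1-\delta_1)$. Suppose that $\{\xi_n\}$ is bounded for every $u$. We shall deduce (2.10).

Put $P_n=\prod_{j\le n}(1-\alpha_j)^{-1}$, $P_0=1$ and $p_n=\alpha_nP_n=P_n-P_{n-1}$. Then $\sum p_n=\infty$ and $p_n/p_{n+1}=c_n$, so $p_n$ eventually decreases. Solving the recursion gives
$$\xi_n=u-\phi_n(T)u,\qquad \phi_n(t)=\frac{1-t}{p_n}\sum_{j=1}^{n-1}p_jt^{n-1-j}.$$
By the uniform boundedness principle, $|\phi_n|\le K$ on the circle $|t-1+\tau|=\tau$. As $\deg\phi_n\le n$, the maximum principle gives $|\phi_n(t)|\le K(|t-1+\tau|/\tau)^n$ outside that circle. Since $\tau^2\le|e^{i\psi}-1+\tau|^2\le\tau^2+\psi^2$, we conclude that
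$$|\phi_n(e^{i\psi})|\le K\qquad\text{for } n=m^2,\quad 0\le\psi\le2/m.$$

Let $v_j=p_j-p_{j+1}$ for $j<n-1$, and let $v_{n-1}=p_{n-1}$. Summation by parts gives
$$p_n|\phi_n(e^{i\psi})|=\Big|\sum_{j<n}v_j(1-e^{-ij\psi})\Big|\ge\sum_{j<n}v_j(1-\cos j\psi).$$
Average over $\psi\in[0,2/m]$. The mean of $1-\cos j\psi$ is at least $1/2$ for $j\ge m$. The negative $v_j$ occur at finitely many fixed indices and contribute $O(m^{-2})$. Hence there is $K_0$ such that, for all large $m$,

$$p_m\le K_0(p_{m^2}+m^{-2}).\tag{2.11}$$

Since $\sum p_n=\infty$, there are arbitrarily large $m$ with $p_m\ge m^{-3/2}$. For such a large $m$, (2.11) gives
$$p_{m^2}\ge p_m/(2K_0)\ge(m^2)^{-3/2}.$$
We may therefore repeat the argument along $m,m^2,m^4,\dots$. By monotonicity, for all large $n$,
$$p_n\le4K_0^2\,p_{n^2},\qquad p_n\ge(\log n)^{-K}.$$
It follows that $P_n\le K\sqrt n+np_{\lceil\sqrt n\rceil}\le Knp_n$, that is, $\alpha_n\ge1/(Kn)$. On the other hand,
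$$\sum_{j=n}^{n^2-1}\log\big(1+\alpha_j(k_j-1)\big)=\log\frac{p_n}{p_{n^2}}\le K.$$
Thus $\min_{n\le j\le n^2}(k_j-1)\le K/\log n$. So $k_n$ eventually decreases to $1$, and $k_{n^2}-1\le K/\log n$. This implies (2.10). ∎

For stationary parameters, Theorem 2.2 admits the weights $\alpha_n=c/(n+c)$ exactly when $c\ge1$. It admits the weights given by $1/\alpha_n=(n+1)\big(1+(\log(n+1))^{-a}\big)$, $a>0$, exactly when $a\ge1$. All these weights are allowed in Theorem YL.

The factor $\alpha_n^{-1/2}$ in the condition $\sum\mu_n<\infty$ of (B) also has the optimal order.

**Example 2.3.** Let $\alpha_n=1/(n+1)$, $\theta_n=1/2$, $\delta_n=0$ and $s_n=1$, so that $\ell_n=n/2$ and $k_n=1$. Given any sequence $1\le w_n=o(\sqrt n)$, we construct $\{r_n\}$ with $\sum w_n\Delta_n<\infty$ and data for which $\{\xi_n\}$ is unbounded.

Let $m_0=0$, and choose integers $m_j\ge16m_{j-1}^2$ with $w_{m_j}\le4^{-j}\sqrt{m_j}$. Put
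$$t_j=\frac{2^j}{\sqrt{m_j}},\qquad \varphi_j=\frac1{2\sqrt{m_j}},\qquad r^{(j)}=\prod_{l<j}(1+t_l).$$
Set $r_n=r^{(j)}$ for $m_{j-1}<n\le m_j$. Then $1\le r_n\le3$ and $\sum w_n\Delta_n<\infty$.

On $C=H=\ell^2(\mathbb N;\mathbb C)$, take $S=I$, $\kappa=0$, $A=B=0$ and $\alpha=\beta=2$. Let $M$ and $W$ be diagonal with entries $i\varphi_j/r^{(j)}$ and $-i\varphi_j$. On the $j$th coordinate, $G_n$ is multiplication by
$$g_n=\frac1{(1+i\varphi_jr_n/r^{(j)})(1-i\varphi_j)}.$$
Here $|1-g_n|\le2\varphi_j$ for $n\le m_{j-1}$, and $|1-g_n|\le\varphi_j^2$ for $m_{j-1}<n\le m_j$. At $n=m_j+1$ we have $|1-g_n|\ge\varphi_jt_j/2$.

If $x_1=u$ is the $j$th unit vector, then $\|x_{n+1}-u\|\le\|x_n-u\|+|1-g_n|$. Hence
$$\|x_{m_j+1}-u\|\le2\varphi_jm_{j-1}+\varphi_j^2m_j\le\tfrac12,$$
and (2.2) gives $\|\xi_{m_j+1}-u\|\ge2^j/16$. With $x_1=u$, each $\xi_n$ is a bounded linear function of $u$. By the uniform boundedness principle, $\{\xi_n\}$ is unbounded for some $u$.

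We now turn to rates. Following Robinson [20], we call the data *polyhedral* if $C=H=\mathbb R^d$ and the graphs of $A,B,M,W,S$ are finite unions of closed convex polyhedra. For example, $A$ and $B$ may be affine, while $M$ and $W$ are normal cones of polyhedra or subdifferentials of polyhedral convex functions.

**Theorem 2.4.** *Assume (a)–(e).*

*(i) The sequence $\xi_n$ converges to $q$ for all polyhedral data if and only if*
$$\Delta_n\to0\qquad\text{and}\qquad \ell_{n+1}/\ell_n\to1.\tag{2.12}$$

*(ii) For polyhedral data and parameters satisfying (2.12), there is $\vartheta\in(0,1)$, independent of $u$ and $x_1$, such that for all large $n$,*
$$\|\xi_{n+1}-q\|\le\vartheta\|\xi_n-q\|+K\big(\alpha_n|k_n-1|+\Delta_n\big).\tag{2.13}$$

*(iii) Let the data be polyhedral, let $r_n,s_n,\delta_n$ be constant, and let $k_n=1$ for all $n$. (Stationary parameters with $\alpha_n=1/(n+1)$ are an example.) Then*
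$$\|\xi_{n+1}-q\|\le\vartheta\|\xi_n-q\|\qquad\text{for all large }n.$$
*Moreover, $\ell_n(x_n-q)$ converges to a vector of norm at least $\|u-q\|/2$. In particular, $\|x_n-q\|$ has exact order $1/n$ if $u\notin\mathcal F$.*

No uniqueness or nondegeneracy assumption is needed. The constant $K$ and the index from which the estimates hold may depend on $u$ and $x_1$, and we do not bound that index.

*Proof.* Translate so that $q=0$. In Steps 1–3 we assume (2.12).

**Step 1.** *Near $q$, the problem is described by finitely many linear problems.*

Each of the five graphs is mapped bijectively onto $\mathbb R^d$ by a linear map. For $A,B,S$ this map is $(x,y)\mapsto x$, and for $M,W$ it is $(x,y)\mapsto x+y$. Hence every polyhedral piece has dimension at most $d$. The images of the pieces of dimension $d$ form a closed dense set, so these pieces already cover the graph. We discard the others.

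The inequalities defining our operator classes are homogeneous in differences of graph points. They therefore pass to the linear subspace parallel to each piece. That subspace is the graph of a linear operator of the same class; for $M$ and $W$, maximality follows from Minty's theorem.

Each choice $i$ of five pieces, one from each graph, thus gives linear data. Let $E_i$ be their solution subspace, $\Pi_i$ the orthogonal projection onto $E_i$, and $L_{n,i}$ the corresponding mapping $G_n$. The mapping $L_{n,i}$ is linear and nonexpansive, with fixed space $E_i$. Hence $\Pi_i(I-L_{n,i})=0$.

In finite dimensions, $\|v-\Pi_iv\|\le K\|v-L_{1,i}v\|$. Lemma 1.3, applied to the linear data with $p=\Pi_iv$, gives
$$\|v-L_{1,i}v\|^2\le K\|v-\Pi_iv\|\,\|v-L_{n,i}v\|.$$
Consequently there is $K_1$, independent of $n,i,u,x_1$, such that

$$\|v-\Pi_iv\|\le K_1\|v-L_{n,i}v\|,\qquad v\in\mathbb R^d.\tag{2.14}$$

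For $y=Y_nx$ and $z=X_ny$, the five pairs
$$(x,Bx),\quad\Big(y,\frac{x-y}{s_n}-Bx\Big),\quad(y,Ay),\quad\Big(z,\frac{y-z}{r_n}-Ay\Big),\quad(z,Sz)$$
belong to the graphs of $B,W,A,M,S$. Uniformly in $n$, they lie within $K\|x\|$ of the base pairs
$$(0,B0),\quad(0,-B0),\quad(0,A0),\quad(0,-A0),\quad(0,0).$$
The pieces are closed and finite in number. So there is a ball $\mathcal U$ about $0$ such that, for $x\in\mathcal U$, every piece containing one of the five pairs also contains its base pair.

Let $i$ be a choice of such pieces. Subtracting the base pairs shows that the linear data $i$ produce the same points $y$, $z$ and $Sz$ from $x$. The segments joining the pairs to their base pairs also lie in the pieces. Hence

$$G_nx=L_{n,i}x,\qquad G_n(tx)=tG_nx\qquad(x\in\mathcal U,\ 0\le t\le1),\tag{2.15}$$

where $i$ depends on $n$ and $x$. Moreover, (1.3) for the linear data and (2.14) give
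$$R_n(x)^2\le K\|x-\Pi_ix\|\,\|D_nx\|\le K\|D_nx\|^2.$$
By (1.4),

$$\|G_{n+1}x-G_nx\|\le K\Delta_n\|D_nx\|,\qquad x\in\mathcal U.\tag{2.16}$$

**Step 2.** *A descent inequality.*

The segment $x(t)=x_n+t\lambda_n\xi_n$, $0\le t\le1$, joins $x_n$ to $x_{n+1}/(1-\alpha_n)$. By Theorem 2.1 it lies in $\mathcal U$ for large $n$. Put
$$g(t)=u-\ell_nD_nx(t),$$
so that $g(0)=\xi_n$. By (2.15), $t\mapsto G_nx(t)$ is a continuous selection from finitely many affine functions. So $[0,1]$ splits into finitely many intervals, on each of which $G_nx(t)=L(t)x(t)$ with a constant matrix $L(t)=L_{n,i(t)}$. On these intervals,
$$g'(t)=-\theta_n(I-L(t))\xi_n.$$

Let $\eta=\int_0^1\|(I-L(t))\xi_n\|\,dt$. Then $\|g(t)-\xi_n\|\le\eta$. Jensen's inequality and (2.1) for the linear data give

$$\|g(1)\|^2\le\int_0^1\|\xi_n-\theta_n(I-L(t))\xi_n\|^2\,dt\le\|\xi_n\|^2-\nu\eta^2.\tag{2.17}$$

Choose $t$ with $\|(I-L(t))\xi_n\|\le\eta$, and let $i=i(t)$. Since $\Pi_ig(t)=\Pi_iu$, (2.14) yields
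$$\|\xi_n-\Pi_iu\|\le\|\xi_n-\Pi_i\xi_n\|+\|\Pi_i(\xi_n-g(t))\|\le(K_1+1)\eta.$$

Let $V$ be the finite set of all vectors $\Pi_iu$. Put $\sigma=\nu/(K_1+1)^2$ and $v_n=\operatorname{dist}(\xi_n,V)$. Then (2.17) gives $\|g(1)\|^2\le\|\xi_n\|^2-\sigma v_n^2$.

By the homogeneity in (2.15), $\ell_{n+1}D_nx_{n+1}=c_n(u-g(1))$. Together with (2.16), this shows that
$$\|\xi_{n+1}-g(1)\|\le K\zeta_n\|u-g(1)\|,\qquad \zeta_n:=|c_n-1|+\Delta_n.$$
Here $\zeta_n\to0$ by (2.12). We have proved

$$\|\xi_{n+1}\|\le\big(\|\xi_n\|^2-\sigma v_n^2\big)^{1/2}+K\zeta_n\big(\|\xi_n\|+\|u\|\big).\tag{2.18}$$

**Step 3.** *Proof of (2.13) and of convergence.*

If $\|\xi_n\|\ge2\|u\|$, then $v_n\ge\|\xi_n\|/2$. Thus (2.18) shows that $\{\xi_n\}$ is bounded. Consequently

$$\sigma v_n^2\le\|\xi_n\|^2-\|\xi_{n+1}\|^2+o(1).\tag{2.19}$$

Choose $\varrho>0$ such that every nonzero $w\in V$ has $\|w\|\ge\varrho$. We claim that $\|\xi_n\|<\varrho/2$ for infinitely many $n$.

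Suppose not. Then, for all large $n$,

$$\langle u,\xi_n\rangle\ge\varrho^2/2-Kv_n^2.\tag{2.20}$$

Indeed, let $w\in V$ be nearest to $\xi_n$. If $w\ne0$, then $\langle u,w\rangle=\|w\|^2\ge\varrho^2$. So $\langle u,\xi_n\rangle\ge\varrho^2-\|u\|v_n$, which gives (2.20). If $w=0$, then $v_n\ge\varrho/2$, and (2.20) follows from boundedness by enlarging $K$.

Put $h_n=1/\ell_n$. We have $\alpha_n=\gamma_nh_n$, $\liminf\gamma_n>0$ and $x_n\to0$. By (2.19) and (2.20), there are $\varepsilon,K_2>0$ such that, for large $n$,
$$\langle u,x_{n+1}-x_n\rangle=\alpha_n\langle u,\xi_n-x_n\rangle\ge h_n\Big(\varepsilon-K_2\big(\|\xi_n\|^2-\|\xi_{n+1}\|^2\big)\Big).$$
The quantity $\Phi_n=\langle u,x_n\rangle-K_2h_n\|\xi_n\|^2$ tends to $0$. But $h_{n+1}/h_n\to1$, so eventually
$$\Phi_{n+1}-\Phi_n\ge\varepsilon h_n-K_2|h_{n+1}-h_n|\,\|\xi_{n+1}\|^2\ge\varepsilon h_n/2.$$
This contradicts $\sum h_n=\infty$ and proves the claim.

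If $\|\xi_n\|\le\varrho/2$, then $v_n\ge\|\xi_n\|$. In that case (2.18) gives
$$\|\xi_{n+1}\|\le\vartheta\|\xi_n\|+K\zeta_n,\qquad \vartheta=\sqrt{1-\sigma}.$$
Since $\zeta_n\to0$, the sequence remains in the ball of radius $\varrho/2$ once it visits that ball at a sufficiently late time. Hence the last inequality holds for all large $n$. By (2.2) it is (2.13), and it implies $\xi_n\to0$.

**Step 4.** *Proof of (iii).*

Here $c_n=1$ and $\Delta_n=0$, so (2.12) holds and the error term in (2.13) vanishes. Moreover,
$$\ell_{n+1}x_{n+1}=\ell_nx_n+\theta_n\xi_n.$$
Since $\sum\|\xi_n\|<\infty$, the vectors $\ell_nx_n$ converge to some $w$. By (2.2),
$$\|u\|=\lim\ell_n\|D_nx_n\|\le2\|w\|.$$
Finally, $\ell_{n+1}=\ell_n+\theta_n$ shows that $\ell_n$ is comparable to $n$.

**Step 5.** *Necessity of (2.12).*

Take $d=1$ and $u=1$. Start from $A=B=M=W=0$ and $S=I$, and change one operator as in the table. In each case $\mathcal F=\{0\}$ and $D_nx=t_nx$.

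| Change | $t_n$ |
|---|---|
| $M$ is the normal cone of $\{0\}$ | $1$ |
| $M=I$ | $r_n/(1+r_n)$ |
| $W=I$ | $s_n/(1+s_n)$ |
| $S=0$ | $1-\delta_n$ |

If $\xi_n\to0$, then $\ell_nt_nx_n\to1$, so $x_n$ is eventually comparable to $\alpha_n$. Therefore
$$\frac{x_{n+1}}{x_n}=1-\alpha_n+\frac{\alpha_n\xi_n}{x_n}\to1,\qquad\text{and hence}\qquad\frac{\ell_{n+1}t_{n+1}}{\ell_nt_n}\to1.$$
The first row gives $\ell_{n+1}/\ell_n\to1$. The other three then give $\Delta_n\to0$. ∎

For a single averaged mapping, the results take the following form.

**Corollary 2.5.** *Let $T=(1-\theta)I+\theta S$, where $0<\theta<1$ and $S:C\to C$ is nonexpansive with a fixed point. Let $x_1=u\in C$ and $x_{n+1}=(u+nTx_n)/(n+1)$. Then*
$$(n+1)x_{n+1}-nx_n=u-n(x_n-Tx_n)\longrightarrow P_{F(T)}u$$
*strongly. In particular, $n\|x_n-Tx_n\|\to\operatorname{dist}(u,F(T))$. If $C=H=\mathbb R^d$ and $T$ is piecewise affine with finitely many polyhedral pieces, then $(n+1)x_{n+1}-nx_n$ eventually converges linearly.*

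*Proof.* Take $A=B=0$, $\delta_n=\kappa=0$, $\theta_n=\theta$ and constant $r_n,s_n$. Let $M=W$ be the normal cone of $C$. Then $k_n=1$ and $\Delta_n=0$. Apply Theorem 2.1(B) and Theorem 2.4(iii). ∎

Thus, for each fixed averaged mapping, the residual is asymptotically exactly half the bound in Theorem L. Averagedness cannot be dropped: for linear $T$ the displayed sequence is $T^nu$, and $T=-I$ is a counterexample.

When $T$ is a product of projections onto closed subspaces, Corollary 2.5 is the theorem of von Neumann and Halperin [12]. The corollary extends that theorem to closed convex sets with a common point. For such sets, the plain iterates $T^nu$ need not converge in norm [15].

We close with the problem of three strict pseudocontractions, which is also treated in [26].

**Corollary 2.6.** *Let $S,U,V:C\to C$ be strict pseudocontractions with constants $\kappa,\kappa_U,\kappa_V$, and suppose that $\mathcal F=F(S)\cap F(U)\cap F(V)\ne\emptyset$. Assume (a)–(e) with $2\alpha=1-\kappa_U$ and $2\beta=1-\kappa_V$. For $u,x_1\in C$, define*
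$$\begin{aligned}y_n&=(1-s_n)x_n+s_nVx_n,\\ z_n&=(1-r_n)y_n+r_nUy_n,\\ x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_n\big(\delta_nz_n+(1-\delta_n)Sz_n\big).\end{aligned}$$
*Under (A) or (B), $\xi_n\to P_{\mathcal F}u$ strongly. If $C=H=\mathbb R^d$ and the three mappings are piecewise affine with finitely many polyhedral pieces, then (2.12) suffices. In that case the parameters of Theorem 2.4(iii) give eventual linear convergence.*

*Proof.* The mappings $A=I-U$ and $B=I-V$ are $\alpha$- and $\beta$-inverse strongly monotone. Let $M=W$ be the normal cone of $C$. Then $X_n=(1-r_n)I+r_nU$ and $Y_n=(1-s_n)I+s_nV$ on $C$, so the two zero sets are $F(U)$ and $F(V)$. Theorems 2.1 and 2.4 apply. ∎

## References

1. K. Aoyama, Y. Kimura and F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, *J. Nonlinear Anal. Optim.* 3 (2012), 67–77.
2. F. Bach, On the effectiveness of Richardson extrapolation in data science, *SIAM J. Math. Data Sci.* 3 (2021), 1251–1277.
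3. J.-B. Baillon, R. E. Bruck and S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, *Houston J. Math.* 4 (1978), 1–9.
4. P. Barros, V. Guigues, R. Behling and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).
5. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
6. J. P. Boyle and R. L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, *Lecture Notes in Statist.* 37 (1986), 28–47.
7. J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, arXiv:2002.08872 (2020).
8. F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.* 24 (1967), 82–90.
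9. F. E. Browder and W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.* 20 (1967), 197–228.
10. F. Deutsch and H. Hundal, The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case, *Numer. Funct. Anal. Optim.* 15 (1994), 537–565.
11. N. Dumitru and L. Leuştean, Rates of metastability for a generalization of the Halpern iteration, arXiv:2611.27798 (2026).
12. I. Halperin, The product of projection operators, *Acta Sci. Math. (Szeged)* 23 (1962), 96–99.
13. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), 957–961.
14. J. He and Q.-L. Dong, Convergence rate of the Halpern iterations with possibly distinct anchor and initial guess, arXiv:2606.05630 (2026).
15. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004), 35–61.
16. E. Kohlberg, Invariant half-lines of nonexpansive piecewise-linear transformations, *Math. Oper. Res.* 5 (1980), 366–372.
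17. F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021), 405–418.
18. P.-L. Lions, Approximation de points fixes de contractions, *C. R. Acad. Sci. Paris Sér. A–B* 284 (1977), A1357–A1359.
19. H. Lu and J. Yang, Restarted Halpern PDHG for linear programming, arXiv:2407.16144 (2024).
20. S. M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Programming Stud.* 14 (1981), 206–214.
21. S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* 27 (2017), 640–660.
22. J. J. Suh, J. Park and E. K. Ryu, Continuous-time analysis of anchor acceleration, *Advances in Neural Information Processing Systems* 36 (2023).
23. T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, *Proc. Amer. Math. Soc.* 135 (2007), 99–106.
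24. R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.* 58 (1992), 486–491.
25. H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* 66 (2002), 240–256.
26. L. Yu and M. Liang, Convergence of iterative sequences for fixed point and variational inclusion problems, *Fixed Point Theory Appl.* 2011, Article ID 368137.
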